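# Noise Width versus Error for Differentially Private Histograms: Tight Bounds for Linear Methods, Nearly Tight Bounds for Adaptive Ones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical methods answer range queries by adding independent noise to the counts in a tree. We study how the mean squared error (MSE) depends on the branching factor $b$ when the noise on a group of siblings may be drawn jointly. Fix the dimension $d$, take a histogram of side $n\ge16$, and let $\epsilon\le1$, $2\le b\le n$ and $h=\lceil\log_b n\rceil$. We give a linear-time $\epsilon$-differentially private method with groups of $b^d$ counts and MSE $O(h^{3d}\log^{2d+1}b/\epsilon^2)$. For every $b$, this order is optimal among linear methods whose noise is independent across groups of at most $b^d$ measurements. We then allow any adaptive sequence of private subroutines, each reading at most $b^d$ linear statistics and paid for by basic composition, followed by any post-processing. On histograms with real weights, every such method has worst-case MSE $\Omega(h^{3d}\log^{2d}b/\epsilon^2)$. This is tight for constant $b$, and always within a factor $O(\log b)$.

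## 1. INTRODUCTION

Range counts are among the most common uses of a published histogram. The flat method adds Laplace noise to each of the $N=n^d$ bins, and its MSE over range queries is linear in $N$.

Hay et al. [15] reduced this error by also measuring the nodes of a tree. Qardaji, Yang and Li [22] analyzed the resulting method $\mathbf H_b$ as a function of the branching factor. In one dimension its MSE is about $2(b-1)h^3/\epsilon^2$, which favors $b\approx16$. For $d\ge2$ their bounds grow at least as $N^{(d-1)/d}$, and they concluded that hierarchies rarely pay off beyond two dimensions.

Other strategies do better asymptotically. Wavelets [26] and products of binary trees [6] have MSE $O(\log^{3d}n/\epsilon^2)$, the best order we know of in the literature. In one dimension this order is optimal for all mechanisms [14]. In higher dimensions, factorization norms give a lower bound of order $\log^{2d}n$ only [9, 20].

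We observe that all these methods draw their noise one measurement at a time. We call the number of measurements that may be randomized together the *width* of a method. In a tree, the natural width is $b^d$, the number of children of a node.

We make three contributions. First, we give a hierarchical method $\mathbf J_b$ of width $b^d$ with MSE $O(\log^{3d}n/(\epsilon^2\log^{d-1}b))$. A larger branching factor thus no longer hurts the order of the error, and for $d\ge2$ it helps.

Second, we show that no linear method of that width has a smaller order of error, whatever its measurements, noise distributions and budget allocation.

Finally, we show that adaptivity, non-additive subroutines and nonlinear inference together gain at most a further factor $O(\log b)$, in the worst case over histograms with real weights. In particular, under basic composition, no adaptive combination of subroutines of bounded width improves on the order $\log^{3d}n$.

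Section 2 defines the problem and states the main theorem. Section 3 presents $\mathbf J_b$. Section 4 develops the geometry behind both lower bounds, which are proved in Sections 5 and 6. Section 7 covers related work, and Section 8 concludes.

## 2. PROBLEM DEFINITION

### 2.1 Differential Privacy

A histogram is a vector $D$ of nonnegative counts indexed by the bins $x\in[n]^d$. Let $\mathbf 1_x$ denote one record in bin $x$.

**DEFINITION 1** ([8]). *A mechanism is $\epsilon$-differentially private ($\epsilon$-DP) if, for all $D$ and $x$, its output laws on $D$ and $D+\mathbf 1_x$ give every event the same probability up to a factor $e^\epsilon$.*

### 2.2 Problem Definition

A range query is a product of $d$ intervals. Let $\mathcal H$ be the space of functions on range queries, with the $L^2$ norm of the uniform distribution. Let $w_x\in\mathcal H$ indicate the queries containing $x$, and put $WD=\sum_xD(x)w_x$. The MSE of a method $\mathcal M$ is
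$$\mathsf V[\mathcal M]=\sup_D\mathrm E\|\mathcal M(D)-WD\|^2 .$$

**DEFINITION 2.** *A* linear method of width $B$ *has finitely many fixed matrices $A_i$, each with at most $B$ rows, and independent noise vectors $\xi_i$ that do not depend on $D$. The list $(A_iD+\xi_i)_i$ is $\epsilon$-DP, and the output is $\sum_iL_i(A_iD+\xi_i)$ for fixed linear maps $L_i$.*

Width 1 already includes $\mathbf H_b$ with constrained inference, the wavelet method, and every Laplace matrix mechanism [16, 21].

**DEFINITION 3.** *An* adaptive method of width $B$ *runs a finite number of rounds. In round $i$ it uses its coins and earlier results to choose a matrix $A_i$ with at most $B$ rows, budgets $\epsilon_i(x)\ge0$, and a family of laws $K_i(\cdot\mid u)$ satisfying*
$$K_i(\cdot\mid u+tA_i\mathbf 1_x)\le e^{|t|\epsilon_i(x)}K_i(\cdot\mid u)\qquad\text{for all }u,\ x,\text{ and real }t .$$
*It then receives a sample from $K_i(\cdot\mid A_iD)$. On every run, $\sum_i\epsilon_i(x)\le\epsilon$ for every $x$. The output is any randomized function of the transcript.*

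This class includes trees refined according to noisy counts, selection among $B$ linear scores by the exponential mechanism, and inference with nonnegativity constraints. Some regularity in $u$ is necessary, because one irrational linear form can encode an entire integer histogram. For this class the supremum in $\mathsf V$ is over nonnegative real histograms, in the spirit of [13].

Throughout, $\log$ is to base 2, and the positive constants $c,C$ depend only on $d$.

**THEOREM 1.** *Let $n\ge16$, $2\le b\le n$, $h=\lceil\log_bn\rceil$ and $0<\epsilon\le1$.*

*(a) There is a method $\mathbf J_b$ of width $b^d$, belonging to both classes, that publishes a histogram in time $O_d(N)$. Its answer to each range query is unbiased and has variance at most $Ch^{3d}\log^{2d+1}b/\epsilon^2$.*

*(b) Every linear method of width $b^d$ has $\mathsf V\ge c\,h^{3d}\log^{2d+1}b/\epsilon^2$.*

*(c) Every adaptive method of width $b^d$ has $\mathsf V\ge c\,h^{3d}\log^{2d}b/\epsilon^2$, even on real histograms with entries in $[0,2\pi/\epsilon]$.*

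Time counts arithmetic operations and samples, given the histogram. We will use $h\log b=\Theta(\log n)$ freely.

## 3. HIERARCHIES WITH JOINT NOISE: $\mathbf J_b$

### 3.1 Noise for One Count

Gaussian noise becomes purely private when Laplace noise is occasionally added to it.

**PROPOSITION 2.** *Let $0<\delta\le1$, $\eta>0$ and $s^2=8(1+\ln(1/\delta))/\eta^2$. Let $\gamma\sim N(0,s^2)$. Independently, let $T$ be $\mathsf{Lap}(2/\eta)$ with probability $\delta$, and $0$ otherwise. Then the density $p$ of $\gamma+T$ satisfies $|p'|\le\eta p$.*

PROOF. Put $\alpha=\eta/2$. Write $p=(1-\delta)\varphi+\delta\chi$, where $\varphi$ is the density of $\gamma$ and $\chi$ is its convolution with the Laplace density. We have $|\chi'|\le\alpha\chi$ and $|\varphi'(y)|=|y|\varphi(y)/s^2$. By symmetry, it suffices to show $z\varphi(y)\le\delta\alpha\chi(y)$ whenever $z=y/s^2-2\alpha>0$. With $k=\alpha s$,
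$$\frac{\chi(y)}{\varphi(y)}\ge\frac\alpha2\int_0^\infty e^{(\alpha+z)t-t^2/(2s^2)}dt\ge\frac k2e^{(\alpha+z)^2s^2/2}\ge\frac k2e^{k^2/2}\alpha s^2z .$$
Since $\delta e^{k^2/2}=e$ and $k\ge1$, we get $\delta\alpha\chi/\varphi\ge ek^3z/2\ge z$. □

### 3.2 The Method

Build a $b$-ary tree of height $h$ on each axis. A *block* is the set of children of a node that meets $[n]$. A *group* is a product of $d$ blocks, so it holds an array of counts indexed by $[b]^d$. Each bin contributes to one count in each of exactly $h^d$ groups. We give every group the budget $\eta=\epsilon/h^d$.

A *corner* is a box $[1,t_1]\times\dots\times[1,t_d]$. Let $\lambda=1+\lceil\log b\rceil$, and let $M$ sum an array on $[b]^d$ over all products of dyadic intervals. Each column of $M$ has $\lambda^d$ ones. Each corner of $[b]^d$ is a disjoint union of at most $\lambda^d$ dyadic products. Summing over these products and then differencing along each axis defines a left inverse $M'$ of $M$.

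Take $\delta=b^{-d}$ in Proposition 2. Each group independently receives the noise
$$\xi=M'G+(T_z)_{z\in[b]^d},$$
where $G\sim N(0,\lambda^ds^2I)$ and the $T_z$ are independent copies of $T$.

By base-$b$ expansion, each corner of $[n]^d$ is a disjoint union of at most $h^d$ corners of distinct groups. We estimate it by the sum of their noisy counts. Differencing these estimates along each axis gives the published histogram.

**PROPOSITION 3.** *$\mathbf J_b$ is $\epsilon$-DP, satisfies Definitions 2 and 3, and takes time $O_d(N)$. Each answer is unbiased, with variance at most*
$$8\cdot4^d\,h^{3d}\big(\lambda^{2d}(1+d\ln b)+1\big)/\epsilon^2 .$$

PROOF. Fix $z$, and write $G=\gamma M\mathbf 1_z+G^\perp$ with independent $\gamma\sim N(0,s^2)$ and $G^\perp$. Then $\xi=(\gamma+T_z)\mathbf 1_z+\xi'$, where $\xi'$ is independent of $\gamma+T_z$. By Proposition 2, shifting $\xi$ by $t\mathbf 1_z$ changes its law by a factor of at most $e^{|t|\eta}$. Privacy follows by composition over $h^d$ groups.

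A corner sum of $\xi$ has variance at most $\lambda^{2d}s^2+8\delta b^d/\eta^2$. A corner of $[n]^d$ adds at most $h^d$ independent such sums, and a range query is a signed sum of at most $2^d$ corners. This gives the bound.

The blocks on one axis have at most $2n+bh\le4n$ nodes. Every linear map used is a tensor product of one-dimensional maps, each computable by a constant number of passes over a tree. □

This proves Theorem 1(a).

## 4. THE EFFECT OF DIMENSIONALITY

Range queries involve about $\log^dn$ shapes of boxes. We show that, at a typical bin, a group of width $B$ can serve only about $\Lambda^d$ of them, where $\Lambda=\lceil\log(2B)\rceil$.

### 4.1 Test Boxes

Let $n_0=8^g$ be the largest power of 8 not exceeding $n/2$, so that $g\ge c\log n$. We write $\mathbb E_x$ for the average over $X_0=[n_0]^d$.

For $0\le j<g$, cut $[n_0]$ into $8^j$ equal intervals of *level* $j$. For such an interval $I$, let $\chi_I$ take the signs $+,-,-,+,-,+,+,-$ on its eighths, and vanish elsewhere. Put $\psi_I(x)=\frac8{|I|}\sum_{a\le x}\chi_I(a)$.

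The function $\psi_I$ is supported on $I$, is bounded by 1, and has mean square at least $1/3$ on $I$. It is symmetric and sums to zero, so it is orthogonal to functions that are affine on $I$. Every coarser $\psi_{I'}$ is affine on $I$. Hence the $\psi_I$ are mutually orthogonal, as are the $\chi_I$.

For $d=1$, let $e_I\in\mathcal H$ be the unit vector proportional to $[a,a']\mapsto\chi_I(a)\,1[a'>n_0]$. For $x\le n_0$,
$$\langle e_I,w_x\rangle=\kappa\,8^{-j/2}\psi_I(x),\qquad\kappa=\frac18\sqrt{\frac{2n_0(n-n_0)}{n(n+1)}}\ge\frac1{48}.$$

For general $d$, a *box* is a product $R=I_1\times\dots\times I_d$. Its *shape* is its vector of levels, and its *layer* $m=m(R)$ is their sum. Each $x\in X_0$ lies in one box of each of the $g^d$ shapes. Taking products gives orthonormal vectors $e_R$ and orthogonal functions $\psi_R$ with
$$\langle e_R,w_x\rangle=\kappa^d8^{-m/2}\psi_R(x),\qquad3^{-d}8^{-m}\le\mathbb E_x\psi_R^2\le8^{-m}.\tag{1}$$

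### 4.2 What One Group Can Serve

A *decomposition of width $B$* is a countable family of linear maps $L_p:\mathbb R^{k_p}\to\mathcal H$, with $k_p\le B$, and vectors $\theta_p(x)$, such that
$$w_x=\sum_pL_p\theta_p(x)\qquad(x\in X_0).$$
We require $\sum_p\|\theta_p(x)\|^2$ and $\sigma^2=\sum_p\|L_p\|_F^2$ to be finite. Set $\delta_0=9^{-d}/48$ and $\mu^2=\sigma^2/(\delta_0g^d)$.

**PROPOSITION 4.** *Given a decomposition, there are vectors $l_{p,R}\in\mathbb R^{k_p}$ and, for each $x$, a set of boxes containing $x$, called* ordinary *at $x$, with the following properties. Write $l_p(y)=\sum_Ry_Rl_{p,R}$.*

*(i) $\sum_p\|l_p(y)\|^2\le2\|y\|^2$ for every $y$.*

*(ii) For all $p$, $x$ and integers $t\ge\Lambda$, at most $(3t)^d$ boxes ordinary at $x$ have $\|l_{p,R}\|>2^{-t}$, and at most $(3t)^{d-1}$ of them lie in any one layer. The norms $\|l_{p,R}\|$ of the other ordinary boxes sum to at most $C2^{-t}t^d$.*

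*(iii) Delete some ordinary boxes at each $x$, on average at most $3^{-d}g^d/8$. Let $y_R(x)$ be $\psi_R(x)$ on the remaining ordinary boxes and $0$ elsewhere. Then*
$$\mu\,\mathbb E_x\sum_p\|l_p(y(x))\|\,\|\theta_p(x)\|\ge cg^d .$$

*(iv) Suppose $L_p$ is $\ell$ times an isometry, and put $\rho=8^{m/2}\ell/\mu$. The restriction of $l_p$ to layer $m$ has norm at most $\rho$, and it vanishes if $\rho\ge1$.*

PROOF. List the eigenvectors of $\Sigma=\sum_pL_pL_p^T$ and of each $L_pL_p^T$. Their eigenvalues sum to $2\sigma^2$. Within the span of the $e_R$ of layer $m$, take the subspace orthogonal to all listed vectors with eigenvalue at least $8^{-m}\mu^2$. Let $\Pi_m$ project onto it, and let $d_m$ be its codimension in that span. Summing a geometric series for each eigenvalue gives
$$\sum_m8^{-m}d_m\le\tfrac87\cdot2\sigma^2/\mu^2\le3\delta_0g^d.\tag{2}$$
Define $l_{p,R}=8^{m/2}L_p^T\Pi_me_R/\mu$. Then (iv) is immediate, and
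$$\sum_{p,R}8^{-m(R)}\|l_{p,R}\|^2\le\sigma^2/\mu^2=\delta_0g^d.\tag{3}$$

For (i), put $y_m=\Pi_m\sum_{m(R)=m}y_Re_R$. The left side equals
$$\sum_{(\nu,v)}\frac{\nu}{\mu^2}\Big(\sum_m8^{m/2}\langle v,y_m\rangle\Big)^2,$$
where $(\nu,v)$ runs over the eigenpairs of $\Sigma$. Only layers with $8^m\nu<\mu^2$ contribute. By Cauchy–Schwarz, the sum is at most $\frac87\sum_m\|y_m\|^2$.

For (ii), let $\mathcal F_{p,t}=\{R:\|l_{p,R}\|>2^{-t}\}$ for $t\ge\Lambda$. The map $l_p$ has rank at most $B$, so (i) gives $\sum_R\|l_{p,R}\|^2\le2B$. Thus $|\mathcal F_{p,t}|\le2B4^t\le8^t$.

Call a box $R\ni x$ *exceptional* at $x$ if some $\mathcal F_{p,t}$ contains both $R$ and a box $R'\ni x$ that is at least $3t$ levels finer on some axis. Such an $R'$ covers at most a fraction $8^{-3t}$ of $R$. By (3), the average number of exceptional boxes is at most
$$\sum_{t\ge\Lambda}4^t\delta_0g^d\cdot8^t\cdot8^{-3t}\le\delta_0g^d\le3^{-d}g^d/8 .$$
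The other boxes containing $x$ are ordinary. The ordinary members of $\mathcal F_{p,t}$ have distinct shapes that differ by less than $3t$ on every axis, which gives both counts. The remaining norms sum to at most $\sum_{t'\ge t}2^{-t'}(3t'+3)^d\le C2^{-t}t^d$.

For (iii), the definition of $l_{p,R}$ and (1) give
$$\mu\sum_p\langle l_{p,R},\theta_p(x)\rangle=\kappa^d\big(\psi_R(x)-\Delta_R(x)\big).$$
Here, within layer $m$, $\Delta(x)$ is the projection of $(\psi_R(x))_R$ onto a fixed subspace of dimension $d_m$. Orthogonality of the $\psi_R$, with (1) and (2), yields $\mathbb E_x\|\Delta(x)\|^2\le9^{-d}g^d/16$. As $\|y(x)\|^2\le g^d$, we get $\mathbb E_x\langle y,\Delta\rangle\le3^{-d}g^d/4$.

On average at most $3^{-d}g^d/4$ boxes are exceptional or deleted, so $\mathbb E_x\langle y,\psi\rangle\ge\frac34\,3^{-d}g^d$. Subtracting proves (iii). □

### 4.3 Two Consequences

The first consequence limits the use of a single very precise group. Define the increasing function
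$$\Psi(z)=\min\{z^2,\ (\Lambda+\log(1+z))^d\}.$$

**PROPOSITION 5.** *Every decomposition of width $B$ satisfies $\mathbb E_x\sum_p\Psi(\mu\|\theta_p(x)\|)\ge cg^d$.*

PROOF. Let $K$ be the left side. We may assume $K\le18^{-d}g^d/8$. Call $p$ *large* at $x$ if $z=\mu\|\theta_p(x)\|$ has $\Psi(z)<z^2$. For each large $p$, put $t=\lceil\Lambda+\log(1+z)\rceil$ and delete the ordinary boxes with $\|l_{p,R}\|>2^{-t}$. By (ii), this deletes at most $6^d\Psi(z)$ boxes, so (iii) applies.

By (ii) again, a large $p$ contributes at most $Cz2^{-t}t^d\le C\Psi(z)$ to the sum in (iii). By (i) and Cauchy–Schwarz, the other indices contribute at most $\sqrt{2g^dK}$ in total. Hence $cg^d\le CK+\sqrt{2g^dK}$, and the claim follows. □

The second consequence is sharper. A map whose singular values are all equal serves essentially one layer.

**PROPOSITION 6.** *Suppose $w_x=\sum_pv_p(x)$ on $X_0$, where the sum is finite and each $v_p(x)$ lies in a fixed subspace $V_p$ of dimension $k_p\le B$. Put $a_p=\mathbb E_x\|v_p(x)\|$. Then*
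$$\Phi:=\sum_pk_p^{1/3}a_p^{2/3}\ge c\,g^d\Lambda^{-(d-1)/3}.$$

PROOF. Drop the terms with $a_p=0$. Let $L_p$ be $\ell_p=(a_p/k_p)^{1/3}$ times an isometry onto $V_p$. The resulting decomposition has $\sigma^2=\sum_p\mathbb E_x\|\theta_p(x)\|=\Phi$. We apply (iii) with no deletions.

Fix $p$, $x$ and a layer with $\rho=8^{m/2}\ell_p/\mu<1$. Put $t=\Lambda+\lceil\log(1/\rho)\rceil$. By (ii) and (iv), this layer contributes to $\|l_p(y(x))\|$ at most
$$\rho(3t)^{(d-1)/2}+C2^{-t}t^d\le C\sqrt\rho\,\Lambda^{(d-1)/2}.$$
Layers with $\rho\ge1$ contribute nothing. Summing over $m$ gives $\|l_p(y(x))\|\le C\Lambda^{(d-1)/2}$. Now (iii) gives $cg^d\le\mu\Lambda^{(d-1)/2}\Phi$, and we substitute $\mu^2=\Phi/(\delta_0g^d)$. □

## 5. THE ADAPTIVE CASE

We argue about one transcript at a time, which removes the adaptivity. The Fisher information of the posterior turns out to split into symmetric matrices of low rank. We first show what such a splitting implies.

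**PROPOSITION 7.** *Let $J=\sum_iJ_i$ be positive definite, where the finitely many $J_i$ are symmetric and of rank at most $B$. Suppose $\|J^{-1/2}J_i\mathbf 1_x\|\le\epsilon_i(x)$ and $\mathbb E_x\sum_i\epsilon_i(x)\le\bar\epsilon$. Then*
$$\sigma_0^2:=\operatorname{tr}(WJ^{-1}W^T)\ge c\,g^{3d}/(\bar\epsilon^2\Lambda^d).$$

PROOF. Put $z_x=J^{1/2}\mathbf 1_x$ and $M_0=WJ^{-1/2}$, so that $w_x=M_0z_x$. Let $P_i$ be the matrix absolute value of $J^{-1/2}J_iJ^{-1/2}$. Then $P=\sum_iP_i\succeq I$ and $\|P_iz_x\|\le\epsilon_i(x)$.

Let $\Pi_{i,\tau}$ project onto the eigenvectors of $P_i$ with eigenvalue above $\tau$. Then
$$P_i=\int_0^\infty\Pi_{i,\tau}\,d\tau,\qquad\|\Pi_{i,\tau}z_x\|\le\epsilon_i(x)/\tau .$$

In each round $j=0,1,\dots$, sample pairs $p=(i,\tau)$ from a fresh Poisson process, with intensity $2\,d\tau$ on $(0,\|P_i\|)$ for each $i$. Let $\hat P_j=\frac12\sum_p\Pi_p$. Then $\mathrm E\hat P_j=P$. Since $P^{-1}\preceq I$,
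$$\mathrm E\big[(\hat P_j-P)P^{-1}(\hat P_j-P)\big]=\frac12\sum_i\int\Pi_{i,\tau}P^{-1}\Pi_{i,\tau}\,d\tau\preceq P/2 .$$
Define $M_{j+1}=M_jP^{-1}(P-\hat P_j)$. By induction,
$$\mathrm E\operatorname{tr}(M_jP^{-1}M_j^T)\le2^{-j}\sigma_0^2 .$$
Thus $M_j\to0$ almost surely, and $M_0=\sum_jM_jP^{-1}\hat P_j$.

For a pair $p$ sampled in round $j$, take
$$L_p=2^{j/4-1}M_jP^{-1}\big|_{\operatorname{range}\Pi_p},\qquad\theta_p(x)=2^{-j/4}\Pi_pz_x .$$
We have $\mathrm E\sum_p\|\theta_p(x)\|^2<\infty$ and $\mathrm E\sigma^2\le\frac12\sum_j2^{-j/2}\sigma_0^2\le2\sigma_0^2$. So this is almost surely a decomposition of width $B$.

Put $\mu_0^2=8\sigma_0^2/(\delta_0g^d)$. A change of variables gives
$$\mathrm E\,\mathbb E_x\sum_p\Psi(\mu_0\|\theta_p(x)\|)\le2\sum_j2^{-j/4}\mu_0\bar\epsilon\int_0^\infty\frac{\Psi(z)}{z^2}dz\le C\mu_0\bar\epsilon\,\Lambda^{d/2}.$$
For the last step, split the integral at $z=\Lambda^{d/2}$.

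By Markov's inequality, some outcome has $\mu\le\mu_0$ and exceeds this bound by a factor of at most 4. Proposition 5 then gives $\mu_0\bar\epsilon\Lambda^{d/2}\ge cg^d$, which is the claim. □

PROOF OF THEOREM 1(c). Draw the entries of $D$ independently from the density $\pi_0(t)\propto\sin^2(\epsilon t/2)$ on $[0,2\pi/\epsilon]$. Its Fisher information is $\epsilon^2$.

Fix the coins and the transcript. The likelihood is proportional to $\exp(-\sum_iF_i(D))$, where $F_i$ depends only on $A_iD$ and is $\epsilon_i(x)$-Lipschitz in $D(x)$. (Choose the densities on a countable dense set of arguments and extend them by continuity.) The posterior density $p$ is therefore Lipschitz and compactly supported.

Write its score as $S=-\nabla\ln p=\sum_iS_i$. There is a term $S_i=\nabla F_i$ for each round, and a prior term $-(\ln\pi_0)'(D(x))\mathbf 1_x$ for each bin. With expectations under $p$, put $J=\mathrm E[SS^T]$ and $J_i=\mathrm E[S_iS^T]$.

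For a round, $S_i$ lies in the row space of $A_i$, so $J_i$ has rank at most $B$. It is symmetric, because mixed distributional derivatives commute:
$$J_i(x,x')=-\int\partial_xF_i\,\partial_{x'}p=-\int\partial_{x'}F_i\,\partial_xp .$$
For the prior term of bin $x$, integrating in $D(x')$ shows that only the entry $(x,x)$ can be nonzero.

Integration by parts gives $\mathrm E[SD^T]=I$. Hence $J$ is positive definite, and the posterior covariance is at least $J^{-1}$. By symmetry and Cauchy–Schwarz, every vector $t$ satisfies
$$|t^TJ_i\mathbf 1_x|=|\mathrm E[S_i(x)\langle S,t\rangle]|\le(\mathrm E S_i(x)^2)^{1/2}(t^TJt)^{1/2}.$$
So Proposition 7 applies with budgets $(\mathrm E S_i(x)^2)^{1/2}$.

The rounds contribute at most $\epsilon$ to each bin. The prior contributes at most $\epsilon$ to each bin on average over transcripts. With probability at least $1/2$, we may therefore take $\bar\epsilon=3\epsilon$. On that event, every output has posterior MSE at least $cg^{3d}/(\epsilon^2\Lambda^d)$.

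The worst-case MSE is at least the average one. Taking $B=b^d$ proves (c). □

## 6. THE LINEAR CASE

To recover the last factor $\log b$, we must use more than the second moments of the privacy loss. We rely on the following standard result.

**FACT 8** (filtering equation [11, 19]). *Let $U$ and $S$ be square-integrable functions of a random vector $Z$. Observe $dY=C_tU\,dt+d\omega$, where $C_t$ is deterministic and piecewise constant, and $\omega$ is an independent Brownian motion. Write $\mathrm E_t$ for expectation given the observations up to time $t$. Then $d\beta=dY-C_t\mathrm E_t[U]\,dt$ defines a Brownian motion in the observation filtration, and*
$$d\,\mathrm E_t[S]=\langle C_t\operatorname{Cov}_t(U,S),d\beta\rangle .$$

**PROPOSITION 9.** *Let $Z$ be a centered random vector in a finite-dimensional Euclidean space, with $\mathrm E\|Z\|^2=\sigma^2<\infty$. Suppose that for each $x\in X_0$ the laws of $Z$ and $Z+v_x$ agree up to a factor $e^{\eta(x)}$, where $\eta(x)\le1$. Then there are mutually orthogonal subspaces $H_0,H_1,\dots$ with $\dim H_q\le2^q$, whose sum contains every $v_x$, such that their projections $P_q$ satisfy*
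$$\sum_q2^{q/3}\big(\mathbb E_x\|P_qv_x\|\big)^{2/3}\le C\big(\sigma\,\mathbb E_x\eta(x)\big)^{2/3}.$$

PROOF. We may assume that some $v_x\ne0$.

*Step 1: smoothing.* Let $\Sigma_0$ be the covariance of $Z$, and let $\zeta$ be the likelihood ratio of $Z+v_x$ to $Z$. Then $v_x=\mathrm E[(\zeta-1)Z]$ and $|\zeta-1|\le\sqrt3\,\eta(x)$. So $v_x$ lies in the range of $\Sigma_0$, to which we now restrict, and $v_x^T\Sigma_0^{-1}v_x\le3\eta(x)^2$.

Add independent $N(0,\Sigma_0)$ noise to $Z$. This preserves the hypothesis and doubles the second moment. The new density $\varphi$ is smooth, and $\ln\varphi(z)+\frac12z^T\Sigma_0^{-1}z$ is convex. Hence
$$\pm\partial_{v_x}\ln\varphi(z)\le\ln\varphi(z\pm v_x)-\ln\varphi(z)+\tfrac32\eta(x)^2\le3\eta(x).$$
So $S_x=-\partial_{v_x}\ln\varphi(Z)$ has mean zero and satisfies $|S_x|\le3\eta(x)$.

*Step 2: choosing the subspaces.* Choose the $H_q$ so that the left side of the claim, $\Phi$, is at most twice its infimum. That infimum is positive. Put $f_q(x)=\|P_qv_x\|$, $a_q=\mathbb E_xf_q$ and $u_q(x)=P_qv_x/f_q(x)$, with $0/0=0$. When $a_p>0$, let $\nu_p$ be the probability measure on $X_0$ proportional to $f_p$.

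The operator $\sum_p(1+|p-q|)^{-2}\int u_qu_q^Td\nu_p$ on $H_q$ has trace at most 3. Its eigenvectors with eigenvalue above $3\cdot2^{7-q}$ span a space $E_q$ of dimension at most $2^{q-7}$. Let $P'_q$ project onto $H'_q=H_q\ominus E_q$. Put $\phi_q=P'_qu_q$ and $\rho_q(x,x')=\langle\phi_q(x),\phi_q(x')\rangle$. The operator $\int\phi_q\phi_q^Td\nu_p$ has trace at most 1, so its squared Frobenius norm is at most its largest eigenvalue. That is,
$$\iint\rho_q^2\,d\nu_p\,d\nu_p\le384(1+|p-q|)^22^{-q}.\tag{4}$$

Let $a'_q=\mathbb E_x\|P'_qv_x\|$ and $\Phi'=\sum_q2^{q/3}(a'_q)^{2/3}$. The spaces $H'_{q-1}\oplus E_{q+6}$, with $H'_{-1}=0$, are also admissible. Therefore $\Phi/2\le2^{1/3}\Phi'+\Phi/4$.

Call $q$ *good* if $a'_q\ge a_q/64>0$. The other indices contribute at most $\Phi/16$ to $\Phi'$, so
$$\sum_{q\text{ good}}2^{q/3}a_q^{2/3}\ge\Phi/8.\tag{5}$$
From now on, all indices are good. Put $s_q^2=2^{-q}\mathrm E\|P'_qZ\|^2>0$ and $\alpha_q=a_q/s_q$. We will prove
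$$\sum_q\alpha_q\le C\,\mathbb E_x\eta(x).\tag{6}$$
This suffices. By Hölder's inequality, the sum in (5) is at most $(\sum_q2^qs_q^2)^{1/3}(\sum_q\alpha_q)^{2/3}$, and $\sum_q2^qs_q^2\le2\sigma^2$.

*Step 3: tilting the noise.* Let $U=\sum_qU_q$, where $U_q=P'_qZ/s_q$, so that $\mathrm E\|U_q\|^2=2^q$. Shifting $Z$ by $v_x$ shifts $U$ by $y_x=\sum_qf_q(x)\phi_q(x)/s_q$.

Fix $\tau\le1/10$. Taking the indices $q$ in decreasing order, observe $dY=U_q\,dt+d\omega$ in $H'_q$ for a time $\tau$ each. At fraction $\vartheta\in(0,1)$ of stage $q$, put
$$Q=\tau\Big(\vartheta P'_q+\sum_{p>q}P'_p\Big).$$
The posterior density of $Z$ is then proportional to $\varphi\cdot\exp(\langle Y,U\rangle-\frac12U^TQU)$. Let $\Sigma$ be the posterior covariance of $U$. Integrating by parts in the direction $v_x$ gives
$$\operatorname{Cov}_t(U_q,S_x)=P'_q(y_x-\Sigma Qy_x).$$

Let $\mathcal E_x$ be the positive martingale that starts at 1 and satisfies $d\mathcal E_x=\mathcal E_x\langle\phi_q(x),d\beta\rangle$ in stage $q$. By Fact 8 and Itô's isometry,
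$$3\eta(x)\ge\mathrm E[\mathcal E_x^{\rm final}S_x]=\tau\sum_q\int_0^1\mathrm E\big[\mathcal E_x\langle\phi_q(x),y_x-\Sigma Qy_x\rangle\big]d\vartheta.\tag{7}$$
We average this over $x$. By Cauchy–Schwarz, the main term of stage $q$ is
$$\mathbb E_x\langle\phi_q,y_x\rangle=\mathbb E_x\big[f_q\|\phi_q\|^2\big]/s_q\ge(a'_q)^2/(a_qs_q)\ge\alpha_q/4096 .$$
With $\Gamma=\mathbb E_x[\mathcal E_x\,y_x\phi_q(x)^T]$, the other term is $\mathrm E\operatorname{tr}(P'_q\Sigma Q\Gamma)$. Its absolute value is at most
$$\big(\mathrm E\|P'_q\Sigma Q^{1/2}\|_F^2\big)^{1/2}\big(\mathrm E\|Q^{1/2}\Gamma\|_F^2\big)^{1/2}.\tag{8}$$

*Step 4: bounding (8).* We start with the second factor. For $p\ge q$,
$$\mathrm E\|P'_p\Gamma\|_F^2=\alpha_p^2\iint\mathrm E[\mathcal E_x\mathcal E_{x'}]\,\rho_p\rho_q\,d\nu_p\,d\nu_p,$$
and $\mathrm E[\mathcal E_x\mathcal E_{x'}]\le\exp(\tau\sum_{j\ge q}|\rho_j|)$. Telescoping the exponential over $j>p$, and using $|\rho_j|\le1$, gives
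$$|\rho_p|\exp\Big(\tau\sum_{j\ge q}|\rho_j|\Big)\le\sum_{j\ge p}e^{\tau(j-q+1)}|\rho_j| .$$
By Cauchy–Schwarz and (4), the double integral is at most
$$384\sum_{j\ge p}e^{\tau(j-q+1)}(1+j-q)^22^{-(j+q)/2}\le C2^{-q}2^{-(p-q)/4}.$$
So the second factor of (8) is at most $C\sqrt\tau\,2^{-q/2}\sum_{p\ge q}2^{-(p-q)/8}\alpha_p$.

For the first factor, fix $q$ and $\vartheta$, and write $Q=\tau Q_1$. The matrix $\Sigma$ has the same law as the posterior covariance at time $\tau$ in the experiment $dY=Q_1^{1/2}U\,dt+d\omega$. In that experiment, the posterior mean of $U_q$ is a martingale with increments $P'_q\Sigma Q_1^{1/2}d\beta$ and second moment at most $2^q$. Hence
$$\int_0^\infty\mathrm E\|P'_q\Sigma Q^{1/2}\|_F^2\,\frac{d\tau}\tau\le2^q .$$

Now divide (7) by $\tau$, and average over $\tau\in[\tau_0/e,\tau_0]$ with the probability measure $d\tau/\tau$. The first factor of (8) averages to at most $2^{q/2}$, and we obtain
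$$\frac{3e}{\tau_0}\,\mathbb E_x\eta(x)\ge\Big(\frac1{4096}-C\sqrt{\tau_0}\Big)\sum_q\alpha_q .$$
A small enough absolute constant $\tau_0$ gives (6). □

PROOF OF THEOREM 1(b). Assume $\mathsf V$ is finite. Since the counts are unbounded, this forces $\sum_iL_iA_i=W$. Let $Z_i$ be $L_i\xi_i$ minus its mean, and put $\sigma_i^2=\mathrm E\|Z_i\|^2$. Independence gives $\sum_i\sigma_i^2\le\mathsf V$.

Let $\eta_i^+(x)$ and $\eta_i^-(x)$ be the essential suprema of the log-likelihood ratio of $\xi_i+A_i\mathbf 1_x$ to $\xi_i$, and of its negative. Both are nonnegative. By independence and privacy, $\sum_i\eta_i^\pm(x)\le\epsilon$. So $\eta_i=\max(\eta_i^+,\eta_i^-)$ satisfies $\eta_i\le1$ and $\sum_i\eta_i(x)\le2\epsilon$.

Apply Proposition 9 in the range of $L_i$, to $Z_i$ and $v_x=L_iA_i\mathbf 1_x$. Over all $i$, the resulting projections add up to $w_x$ and lie in subspaces of dimension at most $B$. Proposition 6 and Hölder's inequality give
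$$cg^d\Lambda^{-(d-1)/3}\le\sum_i\big(\sigma_i\,\mathbb E_x\eta_i\big)^{2/3}\le\mathsf V^{1/3}(2\epsilon)^{2/3}.$$
Cubing and taking $B=b^d$ proves (b). □

## 7. RELATED WORK

Our starting point is the analysis of $\mathbf H_b$ in [22]. The product of trees underlying $\mathbf J_b$ is standard [6]. Making a nearly private mechanism pure by mixing in a rare, widely spread alternative appears in [4, 18], and Proposition 2 is a variant of that idea. Joint noise for pure privacy goes back at least to the $K$-norm mechanism [13].

In one dimension, Andersson et al. [1] and Arkhipov and Kalinin [2] improved the leading constant. Harrison and Leeman [14] proved that the order $\log^3n/\epsilon^2$ is optimal for all mechanisms, and Bairaktari, Dahl and Larsen [3] obtained tight bounds for the maximum error. For $d=1$, Theorem 1 improves neither the known order nor the known constants. Its content is the case $d\ge2$.

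The closest lower bounds for restricted methods are those of Bhowmik and Hasan [5] and of Lin, Mirrokni and Woodruff [17]. They treat non-adaptive Laplace matrix mechanisms in one dimension. The cost with exponent $2/3$ in Proposition 6, and its use with Hölder's inequality, extend their rank-one cost. For several dimensions, McKenna et al. [21] optimize product strategies and note that other strategies could be better. Theorem 1 limits that gain, for range queries and Laplace noise, to a factor depending only on $d$.

Several of our tools are borrowed. Testing against boxes of many shapes is Roth's method [23]. The posterior Cramér–Rao step is a conditional form of the van Trees inequality [12]. The sampling in Proposition 7 draws on Lewis weights [7] and the randomized Kaczmarz iteration [24]. The observation process in Proposition 9 is a form of Eldan's stochastic localization [10]. Its exponential weights play the role of Riesz products [25], and of the path scores in [3, 14].

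## 8. CONCLUSION

For fixed $d$ and $\epsilon\le1$, the best MSE of a linear method of width $b^d$ is $\Theta(\log^{3d}n/(\epsilon^2\log^{d-1}b))$, and a hierarchy with branching factor $b$ attains it in linear time. For $d\ge2$, the error therefore falls from order $\log^{3d}n$ to order $\log^{2d+1}n$ as $b$ grows. A linear method reaches the latter order only with width $n^{\Omega(1)}$. An adaptive method of polylogarithmic width, on real-weighted data, improves on $\log^{3d}n$ by a factor of at most $O((\log\log n)^d)$.

We have not closed the factor $\log b$ between the two bounds for adaptive methods, and we prove their lower bound only for real-weighted histograms. Our constants are not optimized, so the results do not predict which method is best on small domains.

## 9. REFERENCES

[1] J. D. Andersson, R. Pagh, T. A. Steiner, and S. Torkamani. Count on your elders: Laplace vs Gaussian noise. In *FORC*, 2025.

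[2] P. Arkhipov and N. P. Kalinin. Improved error bounds for pure differentially private continual counting via matrix factorization. arXiv:2607.08963, 2026.

[3] K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

[4] V. Balcer and S. Vadhan. Differential privacy on finite computers. *J. Privacy and Confidentiality*, 9(2), 2019.

[5] A. Bhowmik and M. Hasan. Costs of arbitrary real matrix factorizations for pure-DP continual counting. arXiv:2607.28703, 2026.

[6] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 14(3), 2011.

[7] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

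[9] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

[10] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

[11] M. Fujisaki, G. Kallianpur, and H. Kunita. Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.*, 9, 1972.

[12] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[13] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[14] C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

[15] M. Hay, V. Rastogi, G. Miklau, and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *PVLDB*, 3, 2010.

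[16] C. Li, M. Hay, V. Rastogi, G. Miklau, and A. McGregor. Optimizing linear counting queries under differential privacy. In *PODS*, 2010.

[17] H. Lin, V. Mirrokni, and D. P. Woodruff. A near-optimal lower bound for prefix-matrix factorizations. arXiv:2608.08238, 2026.

[18] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

[19] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*, Chapters 7–8. Springer, 2nd edition, 2001.

[20] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020.

[21] R. McKenna, G. Miklau, M. Hay, and A. Machanavajjhala. HDMM: Optimizing error of high-dimensional statistical queries under differential privacy. arXiv:2106.12118, 2021.

[22] W. Qardaji, W. Yang, and N. Li. Understanding hierarchical methods for differentially private histograms. *PVLDB*, 6(14), 2013.

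[23] K. F. Roth. On irregularities of distribution. *Mathematika*, 1, 1954.

[24] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 15, 2009.

[25] V. N. Temlyakov. An inequality for trigonometric polynomials and its application for estimating the entropy numbers. *J. Complexity*, 11, 1995.

[26] X. Xiao, G. Wang, and J. Gehrke. Differential privacy via wavelet transforms. *IEEE Trans. Knowl. Data Eng.*, 23, 2011.
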